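# A coupling proof of full support for the multi-dimensional Bernstein polynomial prior

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Suppose that a Bernstein polynomial prior on the unit cube charges every order and gives the mixing weights a positive density. Zheng, Zhu and Roy showed that it then charges every weak neighborhood of any distribution on the cube, and every uniform neighborhood of any such distribution with an everywhere continuous distribution function. We give a short, self-contained proof in which one coupling yields both conclusions. It rests on the mean and variance of a beta variable and on Markov's inequality, and needs neither a polynomial approximation theorem nor a perturbation bound for the weights. Under the same condition on the weights, we also show that each conclusion holds if and only if the smallest coordinate of the order is unbounded under the prior.

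*Some key words:* Bernstein polynomial prior; Beta mixture; Coupling; Kolmogorov–Smirnov distance; Topological support.

## 1. INTRODUCTION

Random Bernstein polynomials are a standard source of priors for smooth distributions on a bounded domain (Petrone, 1999a,b). They have been used to estimate the spectral density of a time series (Choudhuri et al., 2004) and of a random field (Zheng et al., 2009, 2010). A set of prior probability zero keeps probability zero after the data are seen, so a basic question is which distributions such a prior can approach.

Petrone (1999a,b) treated this question on the unit interval. Zheng et al. (2009, Theorem 3) answered it on the unit cube by proving full support in both the weak and the uniform sense. Related priors have been built from Feller operators (Petrone & Veronese, 2010), under shape restrictions (Chang et al., 2007), and on simplices and their products (Barrientos et al., 2015; Liu et al., 2025). The usual support proof has two stages. An approximation theorem first supplies a Bernstein polynomial near the target. An estimate suited to the chosen topology then shows that small changes in the coefficients keep the polynomial near the target.

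Here we prove the theorem of Zheng et al. (2009) by a single construction. We draw a point from the target and, unless a biased coin shows tails, replace it by a beta vector concentrated near its grid cell. On tails we draw from an arbitrary mixture of the same order. The point is unlikely to move far, and the freedom on tails produces a set of mixing weights of positive volume. Both parts of the theorem follow directly. The whole proof is in Appendix 1; the other appendices concern complements that it does not use.

Several ingredients are well known. Concentration through a second moment is the idea of Bernstein (1912). Drawing a cell and then a beta vector is the familiar way to sample from a Bernstein mixture (Petrone, 1999a; Baker, 2008; Segers et al., 2017). Taylor (2009), crediting Kemperman, also represents the Bernstein approximation of a copula by random variables. The closing inequalities are the standard ones behind the passage from convergence in probability to convergence in distribution (Billingsley, 1999), which is uniform for a continuous limit (Pólya, 1920). Our contribution is to apply one coupling to an entire set of weights of positive prior probability, in place of the two stages above.

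## 2. MULTI-DIMENSIONAL BERNSTEIN POLYNOMIAL PRIOR

### 2·1. *Beta Mixtures and the Prior*

Write $\Delta=[0,1]^d$, $\mathbb N=\{1,2,\ldots\}$, $\mathbf 0=(0,\ldots,0)$ and $\mathbf 1=(1,\ldots,1)$. For vectors, $x\preceq y$ means that $x_i\le y_i$ for all $i$, and we put $\|x\|=\max_i|x_i|$ and $\min\{k\}=\min_i k_i$. Let $\Pi$ be the set of probability measures on $\Delta$, with the weak topology. We use the same symbol for a measure and its distribution function, so that $Q(\omega)=\mathrm{pr}(X\preceq\omega)$ for $X\sim Q$ and $\omega\in\mathbb R^d$.

For $k\in\mathbb N^d$ and an integer vector $j$ with $\mathbf 1\preceq j\preceq k$, let $P_{j,k}$ be the law of a vector with independent $\mathrm{Beta}(j_i,k_i-j_i+1)$ coordinates. Let $\mathcal S_k$ be the simplex of probability vectors indexed by these $j$. The Bernstein distribution with order $k$ and weights $u\in\mathcal S_k$ is

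$$B_{k,u}=\sum_{\mathbf 1\preceq j\preceq k}u(j)P_{j,k}. \tag{1}$$

Its density is the Bernstein density in equation (4) of Zheng et al. (2009).

The Bernstein polynomial prior $\pi$ is the law of $B_{k,u}$ when $k$ has mass function $p(k)$ and $u$ has conditional law $p(\cdot\mid k)$ on $\mathcal S_k$. This law is well defined because (1) is weakly continuous in $u$. Volumes and densities on $\mathcal S_k$ refer to Lebesgue measure of dimension $k_1\cdots k_d-1$. We call a density positive if it is positive almost everywhere on $\mathcal S_k$.

### 2·2. *Weak and Uniform Neighborhoods*

Given $Q\in\Pi$, $\epsilon>0$ and a finite set $\mathcal G$ of continuous real functions on $\Delta$, put

$$N_{\mathcal G,\epsilon}(Q)=\Big\{Q^*\in\Pi:\ \max_{g\in\mathcal G}\Big|\int g\,dQ^*-\int g\,dQ\Big|<\epsilon\Big\}. \tag{2}$$

Let $\Pi_1$ consist of the members of $\Pi$ whose distribution functions are continuous on $\mathbb R^d$. It contains every $B_{k,u}$. For $Q\in\Pi_1$, put

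$$N_\epsilon(Q)=\Big\{Q^*\in\Pi_1:\ \sup_{\omega\in\Delta}|Q^*(\omega)-Q(\omega)|<\epsilon\Big\}. \tag{3}$$

The supremum may be restricted to rational points, so $\{B_{k,u}\in N_\epsilon(Q)\}$ is an event.

Equivalently, $Q\in\Pi_1$ when $Q$ is continuous on $\Delta$ and vanishes on the lower faces $\{\omega_i=0\}$. Such a function has the same value at $\omega\in\mathbb R^d$ as at the Euclidean projection of $\omega$ on $\Delta$. It is therefore uniformly continuous on $\mathbb R^d$. Section 3·3 discusses mass on the lower faces.

## 3. THEORETICAL PROPERTIES OF THE PRIOR

### 3·1. *Full Support*

The following is Theorem 3 of Zheng et al. (2009).

THEOREM 1. *Suppose that, for every $k\in\mathbb N^d$, $p(k)>0$ and $p(\cdot\mid k)$ has a positive density on $\mathcal S_k$. Then:*

*(i) $\pi\{N_{\mathcal G,\epsilon}(Q)\}>0$ for every $Q\in\Pi$, every finite set $\mathcal G$ of continuous functions on $\Delta$ and every $\epsilon>0$;*

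*(ii) $\pi\{N_\epsilon(Q)\}>0$ for every $Q\in\Pi_1$ and every $\epsilon>0$.*

Both parts come from one fact that mentions neither kind of neighborhood. For any $Q\in\Pi$ and $\delta\in(0,1)$, there is positive prior probability that $B_{k,u}$ is the law of a vector lying within $\delta$ of some $X\sim Q$, except on an event of probability at most $2\delta$.

### 3·2. *The Condition on the Order*

For each $\delta$, the proof uses just one sufficiently large order. This identifies the exact requirement on $p$.

PROPOSITION 1. *Suppose that $p(\cdot\mid k)$ has a positive density on $\mathcal S_k$ whenever $p(k)>0$. Then each of conclusions (i) and (ii) of Theorem 1 holds if and only if $\min\{k\}$ is unbounded on $\{k:p(k)>0\}$.*

Chang et al. (2007, Proposition 3) use a similar relaxation in one dimension, requiring full support of the coefficients only at infinitely many orders.

Proposition 1 allows the restriction $k=m\mathbf 1$, which Zheng et al. (2009, Section 3·1) adopt for computation, provided that infinitely many $m$ have positive probability. The weights may then be the cell probabilities of an independent Dirichlet process whose base measure has a positive Lebesgue density on $\Delta$, since these follow a Dirichlet distribution with positive parameters. We make no claim about truncated versions of that process.

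### 3·3. *Mass on the Lower Faces*

For the prior of Section 2·1, the class of targets in Theorem 1(ii) cannot be enlarged. A uniform limit of the functions (1) is continuous on $\Delta$ and vanishes on the lower faces, so it lies in $\Pi_1$. In particular, continuity of the restriction to $\Delta$ is not enough. The point mass at $\mathbf 0$ has distribution function equal to one on $\Delta$, whereas $B_{k,u}(\mathbf 0)=0$.

Such targets can be reached if the prior also puts weight on the lower faces. Extend the sum in (1) to $\mathbf 0\preceq j\preceq k$, read $\mathrm{Beta}(0,k_i+1)$ as the point mass at zero, and enlarge the simplex accordingly.

PROPOSITION 2. *Suppose that, for every $k\in\mathbb N^d$, $p(k)>0$ and the weights have a positive density on the enlarged simplex. Then both conclusions of Theorem 1 hold for the extended prior, with $\Pi_1$ replaced throughout by the class of distribution functions whose restrictions to $\Delta$ are continuous.*

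## 4. FURTHER DISCUSSION

The simplification can be measured by the steps removed. Zheng et al. (2009) begin with a binomial tail bound and derive a multi-dimensional approximation theorem by splitting the index lattice into $2^d$ blocks. For part (i), they rely implicitly on the theorem that convergence of distribution functions at continuity points implies weak convergence. They then bound the effect of perturbing the weights, once for each topology. The short one-dimensional argument of Chang et al. (2007) likewise combines a perturbation bound with the Bernstein–Weierstrass theorem, which it quotes.

Appendix 1 keeps one tail bound, proved in place. It dispenses with the approximation theorem, the weak convergence criterion and both perturbation bounds. The dimension matters only through the factor $d$ in the tail bound.

The construction also avoids a boundary case. If $Q$ charges a lower face, its probabilities on the cells $\prod_i((j_i-1)/k_i,j_i/k_i]$ sum to less than one. A small ball around that vector then misses $\mathcal S_k$, and the perturbation argument for part (i) needs a further step. Our rounding assigns every point of $\Delta$ to a cell, so all targets are treated alike.

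## APPENDIX 1: PROOF OF THEOREM 1

*Proof.* Fix $Q\in\Pi$ and $\delta\in(0,1)$, and choose $k$ with $p(k)>0$ and $\min\{k\}\ge 2d/\delta^3$. For $x\in\Delta$, define $j=j(x)$ by $j_i=\max(1,\lceil k_ix_i\rceil)$. Under $P_{j,k}$, coordinate $i$ has mean $\mu_i=j_i/(k_i+1)$ and variance $\mu_i(1-\mu_i)/(k_i+2)\le 1/k_i$. Both $\mu_i$ and $x_i$ lie in $[(j_i-1)/k_i,\,j_i/k_i]$, so the mean squared distance of this coordinate from $x_i$ is at most $1/k_i+1/k_i^2\le 2/k_i$. By Markov's inequality,

$$P_{j(x),k}\{y:\|y-x\|>\delta\}\le\frac{2d}{\delta^2\min\{k\}}\le\delta. \tag{4}$$

Let $X\sim Q$, and let $q\in\mathcal S_k$ be the mass function of $j(X)$. The set

$$T=\{(1-\delta)q+\delta v:\ v\in\mathcal S_k\}$$

is a scaled copy of $\mathcal S_k$ inside $\mathcal S_k$, so it has positive volume. Hence $p(k)\,p(T\mid k)>0$.

Take any $u=(1-\delta)q+\delta v\in T$. Toss a coin, independent of $X$, that shows tails with probability $\delta$. Draw $Y$ from $P_{j(X),k}$ on heads and from $B_{k,v}$ on tails. Then $Y$ has law $(1-\delta)B_{k,q}+\delta B_{k,v}=B_{k,u}$, and by (4),

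$$\mathrm{pr}(\|Y-X\|>\delta)\le 2\delta. \tag{5}$$

For continuous $g$ on $\Delta$, applying (5) to $E|g(Y)-g(X)|$ gives

$$\Big|\int g\,dB_{k,u}-\int g\,dQ\Big|\le\sup_{\|x-y\|\le\delta}|g(x)-g(y)|+4\delta\sup|g|. \tag{6}$$

When $\|Y-X\|\le\delta$, the relation $X\preceq\omega-\delta\mathbf 1$ implies $Y\preceq\omega$, which implies $X\preceq\omega+\delta\mathbf 1$. So (5) also gives, for every $\omega$,

$$Q(\omega-\delta\mathbf 1)-2\delta\le B_{k,u}(\omega)\le Q(\omega+\delta\mathbf 1)+2\delta. \tag{7}$$

Each $g\in\mathcal G$ is uniformly continuous, and in part (ii) so is $Q$. Thus, if $\delta$ is chosen small enough at the outset, every $B_{k,u}$ with $u\in T$ lies in the given neighborhood, by (6) in part (i) and by (7) in part (ii). That neighborhood has prior probability at least $p(k)\,p(T\mid k)>0$. □

## APPENDIX 2: PROOF OF PROPOSITION 1

*Proof.* If $\min\{k\}$ is unbounded on $\{k:p(k)>0\}$, Appendix 1 applies unchanged.

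Suppose instead that $\min\{k\}\le m$ whenever $p(k)>0$, and put $a=1/(2m)$. The $\mathrm{Beta}(j_i,k_i-j_i+1)$ density is $k_i$ times a binomial probability, so it is at most $k_i$. Almost surely, therefore, some coordinate under $B_{k,u}$ has density at most $m$, which gives $B_{k,u}(a\mathbf 1)\le ma=1/2$.

Let $Q\in\Pi_1$ be uniform on $[0,a/4]^d$. Since $Q(a\mathbf 1)=1$, we have $\pi\{N_{1/2}(Q)\}=0$, and (ii) fails. For $g(x)=\|x\|$, we have $\int g\,dB_{k,u}\ge a/2$ almost surely, while $\int g\,dQ\le a/4$. Hence $\pi\{N_{\{g\},a/4}(Q)\}=0$, and (i) fails. □

## APPENDIX 3: PROOF OF PROPOSITION 2

*Proof.* Repeat Appendix 1 on the enlarged simplex with $j_i(x)=\lceil k_ix_i\rceil$. On heads, a zero coordinate of $X$ now stays at zero, and the other coordinates behave as before. Thus (4)–(6) remain valid, which proves (i).

Moreover, with probability at least $1-2\delta$, we have both $\|Y-X\|\le\delta$ and $Y_i=0$ for every $i$ with $X_i=0$. For $\omega\in\Delta$, set $\omega_i^-=\max(\omega_i-\delta,0)$ and $\omega_i^+=\min(\omega_i+\delta,1)$. On the event just described, $X\preceq\omega^-$ implies $Y\preceq\omega$, which implies $X\preceq\omega^+$. Hence

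$$Q(\omega^-)-2\delta\le B_{k,u}(\omega)\le Q(\omega^+)+2\delta.$$

The extended $B_{k,u}$ is continuous on $\Delta$, and $Q$ is uniformly continuous there, so (ii) follows on taking $\delta$ small. □

## REFERENCES

BAKER, R. (2008). An order-statistics-based method for constructing multivariate distributions with fixed marginals. *Journal of Multivariate Analysis* **99**, 2312–2327.

BARRIENTOS, A. F., JARA, A. & QUINTANA, F. A. (2015). Bayesian density estimation for compositional data using random Bernstein polynomials. *Journal of Statistical Planning and Inference* **166**, 116–125.

BERNSTEIN, S. (1912). Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités. *Communications of the Kharkov Mathematical Society* **13**, 1–2.

BILLINGSLEY, P. (1999). *Convergence of Probability Measures.* New York: Wiley, 2nd ed.

CHANG, I.-S., CHIEN, L.-C., HSIUNG, C. A., WEN, C.-C. & WU, Y.-J. (2007). Shape restricted regression with random Bernstein polynomials. *IMS Lecture Notes–Monograph Series* **54**, 187–202.

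CHOUDHURI, N., GHOSAL, S. & ROY, A. (2004). Bayesian estimation of the spectral density of a time series. *Journal of the American Statistical Association* **99**, 1050–1059.

LIU, R., WEHRHAHN, C., BARRIENTOS, A. F. & JARA, A. (2025). Bayesian nonparametric modeling of mixed-type bounded data. arXiv:2503.09451.

PETRONE, S. (1999a). Bayesian density estimation using Bernstein polynomials. *Canadian Journal of Statistics* **27**, 105–126.

PETRONE, S. (1999b). Random Bernstein polynomials. *Scandinavian Journal of Statistics* **26**, 373–393.

PETRONE, S. & VERONESE, P. (2010). Feller operators and mixture priors in Bayesian nonparametrics. *Statistica Sinica* **20**, 379–404.

PÓLYA, G. (1920). Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem. *Mathematische Zeitschrift* **8**, 171–181.

SEGERS, J., SIBUYA, M. & TSUKAHARA, H. (2017). The empirical beta copula. *Journal of Multivariate Analysis* **155**, 35–51.

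TAYLOR, M. D. (2009). Bernstein polynomials and $n$-copulas. arXiv:0903.1000.

ZHENG, Y., ZHU, J. & ROY, A. (2009). *Nonparametric Bayesian inference for the spectral density function of a random field.* Technical Report 1152, Department of Statistics, University of Wisconsin, Madison.

ZHENG, Y., ZHU, J. & ROY, A. (2010). Nonparametric Bayesian inference for the spectral density function of a random field. *Biometrika* **97**, 238–245.
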